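# Decentralized Curtailment of Electric Vehicle Charging on Radial Feeders in Log-Star Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— When plug-in electric vehicles (PEVs) request more power than a distribution network can carry, a simple real-time safeguard scales each request by the smallest capacity-to-load ratio among its feeders. This paper determines how much power that law curtails needlessly, and how fast the loss can be recovered when feeders observe only sums. On a radial network where at most $D$ overloaded feeders serve any PEV, the law can curtail nearly $D$ times the minimum. With exact sums, we show that applying it again to the unserved requests turns a ratio $R$ into at most $1+\ln R$, and that this recursion is sharp in every round. Hence $\log^*D+m$ rounds come within a factor $1+3/m$ of the minimum curtailment, and every intermediate allocation is safe. We also prove a matching lower bound for deterministic anonymous protocols whose feeders read a fixed number of sums per round with a fixed worst-case relative error. In this class, the best ratio attainable on radial networks in $r$ rounds has the order of the $(r-1)$-fold logarithm of $D$, with constants independent of $r$ and $D$.**

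## I. Introduction

A charging controller that runs in real time must respect the feeder capacities before its optimization has converged. Vehicles arrive and leave, the schedule is temporarily infeasible, and some power has to be withheld at once. Any power withheld beyond what the network requires is charging capacity lost.

Decentralized charging under feeder constraints has been studied through congestion prices and gradient methods [1], [2], [3]. Martinez-Piazuelo, Quijano, and Ocampo-Martinez [4] obtain safety at all times by placing a static law between their primal-dual dynamics and the chargers. Each feeder computes the ratio of its capacity to its requested load, and each PEV scales its request by the smallest ratio on its path, if that ratio is below one. The law needs one sum per feeder and no knowledge of the topology. Its efficiency is not examined in [4].

Related rules are known in distributed linear programming. The minimum of proportional shares is essentially the safe algorithm of Papadimitriou and Yannakakis [5], and Khuller, Vishkin, and Young [6] repeat such a step on residual capacities. General methods for packing and covering programs use a number of rounds that is logarithmic or polylogarithmic in the size or sparsity of the program [7], [8], [9]. For arbitrary constraint matrices with $n$ variables, a constant approximation factor requires $\Omega(\sqrt{\log n/\log\log n})$ rounds [10]. The hard instances of [10] lack the nested structure of a radial network.

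Motivated by the law in [4], we ask what happens if it is applied again to whatever it left unserved, and whether a more elaborate use of the same measurements could do better. In contrast with the general methods, the number of rounds needed on radial networks turns out to be an iterated logarithm. To the best of our knowledge, neither the upper nor the lower bound was known.

Two classical ideas enter the proofs. A single application of the law is controlled by a martingale maximal function, and the estimate for that step is the one of Doob [11], in the sharp form due to Blackwell and Dubins [12] and Hill and Kertz [13]. The new observation is that the estimate reproduces itself when the curtailments replace the requests as the underlying measure. The lower bound eliminates one round at a time, as in Linial's bound for coloring [14]. The obstruction here is different: a small set of PEVs can dominate a sum and hide the others.

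The contributions are threefold. First, we find the exact worst case of the repeated law on radial networks, in every round, under exact sums. Second, we show that its worst limiting ratio on an arbitrary topology is a combinatorial overlap number, which equals one only for radial networks. Third, we prove that on radial networks the repeated law is optimal up to a constant factor, for every number of rounds, among deterministic anonymous protocols with fixed bandwidth and precision. The competing protocols may use unlimited memory and computation.

Section II states the problem, and Section III presents the repeated law. Section IV contains the main results, Section V illustrates them, and Section VI concludes. All proofs are in the Appendix.

## II. Problem Statement

Consider finite sets $\mathcal V$ of PEVs and $\mathcal F$ of feeders at a fixed instant. PEV $i$ requests the power $x^i\ge0$. Feeder $z$ has capacity $c^z>0$ and serves the set $\mathcal V^z\subseteq\mathcal V$. In the notation of [4], $x^i=x^i_1(t)$, $c^z=c^z_1$, and $\mathcal V^z=\{i:\psi^{z,i}=1\}$. For a vector $a$ indexed by $\mathcal V$, write

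$$a(z)=\sum_{i\in\mathcal V^z}a^i,\qquad |a|=\sum_{i\in\mathcal V}a^i .$$

*Standing Assumption 1:* The maximum charging rate of each PEV is included in $\mathcal F$ as a feeder that serves only that PEV. □

The overload of feeder $z$ is $g^z=\max\{x(z)-c^z,0\}$. If PEV $i$ receives the power $u^i$, its curtailment is $f^i=x^i-u^i$. We call $f$ *safe* if

$$0\le f^i\le x^i,\ \ \forall i\in\mathcal V,\qquad f(z)\ge g^z,\ \ \forall z\in\mathcal F. \tag{1}$$

Let $F^*$ be the minimum of $|f|$ subject to (1). Performance is measured by the ratio $|f|/F^*$. Statements about ratios assume that some feeder is overloaded, so that $F^*>0$.

The network is *radial* if any two sets $\mathcal V^z$ are nested or disjoint. The *depth* $D$ of an instance is the largest number of overloaded feeders that serve one PEV. A set of feeders is *irredundant* if each member serves a PEV that no other member serves. The *overlap* $\kappa$ is the largest number of members of an irredundant set that serve a common PEV. Directly from the definitions, $\kappa=1$ if and only if the network is radial.

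With this notation, the control law in [4, Eq. (5)] curtails

$$f^i=x^i\max_{z:\,i\in\mathcal V^z}\frac{g^z}{x(z)},\qquad\text{with } 0/0=0. \tag{2}$$

*Example 1 (Needless curtailment):* In the network of [4, Example 1], the five feeders serve $\{1,2,3\}$, $\{1\}$, $\{2,3\}$, $\{2\}$, and $\{3\}$. Take capacities $12$, $3.6$, $6$, $3.6$, and $3.6$, slack charger limits, and $x=(3.6,\,6,\,2.4)$. Feeders 3 and 4 are both overloaded by $2.4$. Curtailing PEV 2 by $2.4$ relieves both, so $F^*=2.4$. The law (2) also curtails PEV 3, and its ratio is $9/7$. □

We allow the following protocols, with parameters $r,q\in\mathbb Z_{\ge1}$ and $\varepsilon\in[0,1]$.

*Standing Assumption 2:* A protocol has $r$ rounds. In round 1, each feeder broadcasts the exact values $c^z$ and $x(z)$ to the PEVs it serves. In each later round, every PEV computes a report $b^i\in\mathbb R^q_{\ge0}$, and each feeder broadcasts a reading $\hat s^z$ satisfying, componentwise,

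$$\hat s^z\le b(z)\le(1+\varepsilon)\hat s^z. \tag{3}$$

After round $r$, every PEV outputs its curtailment. Reports and outputs are functions of the PEV's *view*. The view consists of its own request and all past broadcasts of its feeders, listed in path order if the network is radial. These functions are deterministic and the same for all PEVs, and neither PEVs nor feeders have labels. □

No regularity is required of these functions, and they may depend on $r$, $q$, $\varepsilon$, and a bound on the depth. A protocol is *safe* on a class of instances if its output satisfies (1) for every instance in the class and all readings allowed by (3).

*Remark 1:* A planner who collects all the data can solve the linear program for $F^*$ directly. Our subject is the information that (2) actually uses, namely sums at the feeders. Some limit on information is necessary for a lower bound, since with labels and exact sums one real number can encode the whole network. □

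## III. Repeated Real-Time Curtailment

Start from $f_0=x$ and $\hat s_0^z=x(z)$. For $r=0,1,2,\ldots$, set

$$\lambda_r^z=\frac{g^z}{\max\{g^z,\hat s_r^z\}},\qquad \text{with } 0/0=0, \tag{4a}$$

$$f_{r+1}^i=f_r^i\max_{z:\,i\in\mathcal V^z}\lambda_r^z. \tag{4b}$$

For $r\ge1$, the number $\hat s^z_r$ is a reading of $f_r(z)$ that satisfies (3). Thus each PEV reports its unserved request, and $f_r$ is the output of an $r$-round protocol with $q=1$.

The first iterate is (2). With exact readings, each later iterate is (2) applied to the residual requests $f_r$ and the residual capacities $c^z-(x-f_r)(z)$, because the overloads of that residual problem are again $g^z$.

## IV. Analysis of the Repeated Law

Let $h(s)=s$ for $0\le s\le1$ and $h(s)=1+\ln s$ for $s\ge1$. Let $\lg s=\max\{1,\log_2s\}$. A superscript $(k)$ denotes $k$-fold composition, and $\log^*s$ is the least $k\ge0$ with $\lg^{(k)}s\le1$.

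### A. Invariance Properties

*Proposition 1:* On any network and for all readings allowed by (3), every $f_r$ is safe and $f_0\ge f_1\ge f_2\ge\cdots$. For $r\ge1$, the vector $f_r$ minimizes $\max_{i:\,x^i>0}f^i/x^i$ over all safe $f$. In particular, $f_r=0$ if no feeder is overloaded. □

The iteration can therefore be stopped at any time, and no PEV loses power by continuing it.

### B. Worst-Case Curtailment

*Theorem 1:* Consider (4) on a network with overlap $\kappa$, and let $G=(1+\varepsilon)\kappa F^*$. For all readings allowed by (3),

$$|f_1|\le DF^*,\qquad \frac{|f_{r+1}|}{G}\le h\!\left(\frac{|f_r|}{G}\right),\quad\forall r\ge0. \tag{5}$$

In particular, on a radial network and for all integers $r,m\ge1$,

$$|f_r|\le(1+\varepsilon)\max\{4,\lg^{(r-1)}D\}\,F^*, \tag{6}$$

$$|f_{\log^*D+m}|\le(1+\varepsilon)(1+3/m)\,F^*. \tag{7}$$

□

*Theorem 2:* Consider (4) with $\varepsilon=0$.

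1. Over radial instances of depth $D$, the supremum of $|f_1|/F^*$ is $D$.
2. For every $s>1$ and $r\ge1$, the supremum of $|f_r|/F^*$ over radial instances with $|x|=sF^*$ is $h^{(r)}(s)$. One sequence of instances approaches these suprema for all $r$.
3. For every topology $(\mathcal V^z)_{z\in\mathcal F}$, the supremum of $\lim_{r\to\infty}|f_r|/F^*$ over requests and capacities is $\kappa$. □

Hence the repeated law converges to a minimum curtailment for all data exactly when the network is radial.

*Remark 2:* The optimization dynamics of [4] do not depend on the applied power. If the rounds are treated as instantaneous, like the single round in [4], then replacing (2) by (4) leaves the scheduled trajectories unchanged. Theorem 1 then holds at every instant of the transient. □

### C. Optimality among Decentralized Protocols

The iteration (4) discards its history and sends one number per round. The next theorem shows that history and a fixed amount of extra bandwidth gain at most a constant factor.

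*Theorem 3:* Let $r,q,D\ge1$ be integers and let $\varepsilon\in(0,1]$. Consider any protocol that satisfies Standing Assumption 2 and is safe on all radial instances of depth at most $D$. There is an instance in this class, with at most $2^D$ PEVs that each request one unit, and there are readings allowed by (3), for which

$$\frac{|f|}{F^*}\ \ge\ \frac{\lg^{(r-1)}D}{6\log_2(32q/\varepsilon)}. \tag{8}$$

□

*Corollary 1:* Fix $q\ge1$ and $\varepsilon\in(0,1]$, and consider the safe protocols of Standing Assumption 2 on radial instances of depth at most $D$. The best worst-case ratio with $r$ rounds is $\Theta(\lg^{(r-1)}D)$, with constants independent of $r$ and $D$. For every fixed $C>1+\varepsilon$, the least number of rounds that guarantees the ratio $C$ is $\log^*D+O(1)$. The law (4) attains both bounds. □

## V. Numerical Illustrations

The values in this section come from the exact recursions with $\varepsilon=0$. Table I gives the worst-case ratio $h^{(r)}(s)$ of Theorem 2. Its columns are valid for radial networks of any size and depth.

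**Table I.** Worst-case ratio after $r$ rounds.

| $s=\lvert x\rvert/F^*$ | $r=1$ (law of [4]) | $r=2$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|---|
| $10$ | 3.30 | 2.19 | 1.79 | 1.58 | 1.46 |
| $10^2$ | 5.61 | 2.72 | 2.00 | 1.69 | 1.53 |
| $10^6$ | 14.82 | 3.70 | 2.31 | 1.84 | 1.61 |

For the effect of depth, take the nested feeders of Appendix C and let $\rho\to\infty$. Then $f_1^i\to1$, $f_2^i\to1/i$, and $f_3^i\to(i\sum_{j\le i}1/j)^{-1}$. With ten feeders, the first three ratios tend to $10$, $2.93$, and $1.97$.

The final approach to the optimum is slower. In Example 1, $1/f^3_{r+1}=1/f^3_r+1/2.4$ for $r\ge1$, so the ratio is $1+2/(2r+5)$. The order $1/m$ in (7) therefore cannot be improved for this law.

## VI. Concluding Remarks and Future Work

On radial networks, the one-round safeguard of [4] can lose a factor equal to the depth. Each repetition replaces that factor by its logarithm, up to a constant. No deterministic anonymous protocol with fixed bandwidth and precision does better by more than a constant factor.

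The lower bound uses worst-case reading errors, and it does not cover labeled or randomized protocols. Our ratios also concern curtailed power. Approximating the delivered power under heavy overload is a different problem. These extensions, and the best dependence of the number of rounds on $C$ in Corollary 1, remain open.

## Appendix

### A. Proof of Proposition 1

The vector $f_0=x$ is safe. Suppose that $f_r$ is safe. Since $0\le\lambda_r^z\le1$, we have $0\le f_{r+1}\le f_r$. If $g^z>0$, then $\max\{g^z,\hat s_r^z\}\le f_r(z)$, and so

$$f_{r+1}(z)\ge\lambda_r^zf_r(z)\ge g^z.$$

Thus $f_{r+1}$ is safe.

For $r\ge1$ and $x^i>0$, we have $f_r^i/x^i\le f_1^i/x^i\le\max_zg^z/x(z)$. Conversely, every safe $f$ satisfies $\max_if^i/x^i\ge f(z)/x(z)\ge g^z/x(z)$ for each overloaded $z$. ■

### B. Proof of Theorem 1

Let $f^*$ be a minimum curtailment. Bounding the maximum in (2) by a sum gives

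$$|f_1|\le\sum_zg^z\le\sum_{z:\,g^z>0}f^*(z)\le DF^*.$$

Fix $r\ge0$, and let $m^i$ be the maximum in (4b). For $\tau\in(0,1)$, the set $\{i:m^i>\tau\}$ is the union of the sets $\mathcal V^z$ with $\lambda_r^z>\tau$. Choose a minimal subfamily $\mathcal A$ of these feeders with the same union. It is irredundant, so each PEV is served by at most $\kappa$ of its members. For $z\in\mathcal A$, (3) and (4a) give $f_r(z)\le(1+\varepsilon)g^z/\tau$. Therefore,

$$\sum_{i:\,m^i>\tau}f_r^i\le\sum_{z\in\mathcal A}f_r(z)\le\frac{1+\varepsilon}{\tau}\sum_{z\in\mathcal A}f^*(z)\le\frac G\tau .$$

Since $m^i\in[0,1]$,

$$|f_{r+1}|=\int_0^1\sum_{i:\,m^i>\tau}f_r^i\,d\tau\le\int_0^1\min\{|f_r|,G/\tau\}\,d\tau=G\,h(|f_r|/G).$$

This proves (5). As $h$ is nondecreasing, $|f_r|\le G\,h^{(r-1)}(D)$ for $r\ge1$.

We have $h(16)<4$, and $h(s)\le\log_2s$ for $s\ge16$. Hence $h(\max\{4,s\})\le\max\{4,\lg s\}$. By induction, $h^{(k)}(D)\le\max\{4,\lg^{(k)}D\}$, which gives (6).

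In particular, $h^{(\log^*D)}(D)\le4$. For $0<t\le3$,

$$\frac1{\ln(1+t)}\ge\frac{\sqrt{1+t}}{t}\ge\frac1t+\frac13 .$$

So each application of $h$ to a number $1+t\in(1,4]$ increases $1/t$ by at least $1/3$. It follows that $h^{(m-1)}(4)\le1+3/m$, which gives (7). ■

### C. Proof of Theorem 2

The three upper bounds follow from (5) and from $\lim_rh^{(r)}(s)\le1$.

For the first two lower bounds, fix $\rho>1$ and an integer $N\ge1$. Take PEVs and feeders numbered $1,\ldots,N$, with slack charger limits and

$$\mathcal V^z=\{1,\ldots,z\},\qquad x(z)=\rho^z,\qquad c^z=\rho^z-1.$$

Every $g^z$ equals one. Curtailing one unit of PEV 1 is safe, so $F^*=1$.

The sums $f_r(z)\ge1$ are nondecreasing in $z$, so $f_{r+1}^i=f_r^i/f_r(i)$. With $\tau_r(z)=f_r(z)/f_r(z-1)$, this reads

$$f_{r+1}(1)=1,\qquad f_{r+1}(z)-f_{r+1}(z-1)=1-\frac1{\tau_r(z)},\quad z\ge2. \tag{9}$$

In particular, $|f_1|=1+(N-1)(1-1/\rho)$. Taking $N=D$ and $\rho\to\infty$ proves item 1.

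Next, $\tau_0(z)=\rho$. If $\tau_r(z)\le\rho$, then (9) gives $\tau_{r+1}(z)\le2-1/\rho\le\rho$. Thus all these quotients lie in $[1,\rho]$, where $1-1/\tau\ge\rho^{-1}\ln\tau$. Summing (9) and using $f_r(1)\le\rho$, we obtain

$$|f_{r+1}|\ge1+\rho^{-1}\ln(|f_r|/\rho).$$

Set $\rho=s^{1/N}$ and let $N\to\infty$. Induction on $r$ gives $\liminf|f_r|\ge h^{(r)}(s)$, which proves item 2.

The lower bound in item 3 is trivial for $\kappa=1$. For $\kappa\ge2$, take an irredundant set of $\kappa$ feeders that serve a common PEV. Give that PEV the request $1$. For each of these feeders, give the request $K>0$ to one PEV that the other $\kappa-1$ do not serve. Set all remaining requests to zero. Give these $\kappa$ feeders the capacity $K$, and make all other capacities slack.

Then $F^*=1$ and $f_1=x/(K+1)$. Each overloaded feeder has $f_1(z)=1=g^z$, so $f_r=f_1$ for all $r\ge1$. The ratio is $(1+\kappa K)/(K+1)$, which tends to $\kappa$ as $K\to\infty$. ■

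### D. Proof of Theorem 3

We pass to a problem on weighted trees, remove the rounds one at a time, and solve the problem with no rounds left. Let $E$ be the power of two in $(2/\varepsilon,4/\varepsilon]$. Then $E\ge4$ and $E/(E-1)\le1+\varepsilon$.

*Weighted trees.* For an integer $H\ge1$ and a power of two $P\ge1$, let $\mathcal W(H,P)$ be the following class of rooted trees. The root is at level 1, there are at most $H$ levels, and each level has at most $P$ nodes. Each node $v$ has a mass $\mu_v\in[1/P,1]$ that is an integer power of two.

Write $l(v)$ for the level of $v$, and $w\prec v$ if $w$ is a strict descendant of $v$. The *width* $\omega(T)$ is the largest total mass of an antichain, that is, of a set of pairwise incomparable nodes.

A *$k$-round strategy* works as follows. In each round, every node $v$ reports $a_v\in\mathbb R^q_{\ge0}$ and receives an arbitrary reading $\hat\sigma_v$ with

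$$\hat\sigma_v\le\sigma_v\le(1+1/E)\hat\sigma_v,\qquad \sigma_v=\frac1{\mu_v}\sum_{w\prec v}\mu_wa_w. \tag{10}$$

After $k$ rounds, it outputs $\phi_v\ge0$. Reports and outputs are functions of the node's view. This view consists of its level and the past readings of itself and its ancestors, in path order. Masses are not observed. Note that the view of a node determines the views of its ancestors.

An *execution* is a tree together with readings satisfying (10). Its *cost* is $\sum_v\mu_v\phi_v$. A strategy is *valid* on a class if every execution on a tree of that class satisfies

$$\sum_{w\preceq v}\mu_w\phi_w\ge\mu_v,\qquad\forall v. \tag{11}$$

*Lemma 1:* An $r$-round protocol that is safe on radial instances of depth at most $H$ induces a valid $(r-1)$-round strategy on $\mathcal W(H,P)$. Every execution of cost $\Phi$ on a tree $T$ yields a run of the protocol on such an instance, with $(E^2P^3)^H$ unit requests, for which

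$$|f|/F^*\ge(1-E^{-2})\,\Phi/\omega(T).$$

□

*Proof:* Set $\Lambda=E^2P^3$, $n_l=\Lambda^{H+1-l}$, and $g_l=P^{-l}$. Build a tree of feeders, starting with one copy of the root of $T$. Below each copy of $v$, attach $P\mu_w/\mu_v$ copies of each child $w$ of $v$. This number is an integer in $[1,P^2]$, so each feeder has at most $P^3$ child feeders.

A feeder at level $l$ serves $n_l$ PEVs in total, each requesting one unit, and has capacity $n_l-g_l$. Its overload is thus $g_l$. If it is a copy of $v$, the number of its PEVs not served by a child feeder is $\pi_vn_l$, where $1-E^{-2}\le\pi_v\le1$. We say that these PEVs are *attached* to it. Charger limits equal one and their readings are exact, so they convey no information.

After round 1, the view of a PEV depends only on the level of the feeder to which it is attached. We give equal readings to all copies of a node. All PEVs attached to copies of $w$ then have the same view and make the same report $b_w$. Define $a_w=n_{l(w)}b_w/g_{l(w)}$.

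For $w\preceq v$, a copy of $v$ has $(g_{l(v)}/g_{l(w)})\mu_w/\mu_v$ copies of $w$ in its subtree. The sum of the reports at a copy of $v$ is therefore

$$\frac{g_{l(v)}}{\mu_v}\sum_{w\preceq v}\pi_w\mu_wa_w. \tag{12}$$

Given $\hat\sigma_v$ satisfying (10), assign to that feeder the reading

$$\hat s=(1-E^{-2})\,g_{l(v)}\,(a_v+\hat\sigma_v).$$

The sum (12) lies between $\hat s$ and $\hat s\,(1+1/E)/(1-E^{-2})=\hat s\,E/(E-1)$, so (3) holds. By induction on the rounds, the view of $v$ determines the view of the PEVs attached to its copies. This defines the reports of the strategy.

If these PEVs finally curtail $f_v$ each, let $\phi_v=n_{l(v)}f_v/g_{l(v)}$. Formula (12) also gives the total curtailment at a feeder, with $\phi$ in place of $a$. Safety and $\pi_w\le1$ imply (11). At the root $o$, the same formula gives

$$|f|\ge(1-E^{-2})\,g_1\Phi/\mu_o .$$

It remains to bound $F^*$. Let $T_v$ be the subtree at $v$, and let $\Omega_v$ be the sum of $\omega(T_w)$ over the children $w$ of $v$. Then $\omega(T_v)=\max\{\mu_v,\Omega_v\}$. At each copy of $v$, curtail one attached PEV by $g_{l(v)}\max\{1-\Omega_v/\mu_v,0\}\le1$. By induction from the leaves, the total curtailment at that copy is $g_{l(v)}\omega(T_v)/\mu_v\ge g_{l(v)}$. This choice is safe, so $F^*\le g_1\omega(T)/\mu_o$. ■

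*Lemma 2:* Given $H$ and $P$, set

$$\delta=\frac1{4EP^2},\qquad H'=qH\delta^{-H},\qquad P'=P\delta^{-H}. \tag{13}$$

A valid $(k+1)$-round strategy on $\mathcal W(H',P')$ induces a valid $k$-round strategy on $\mathcal W(H,P)$. Every execution of the new strategy on a tree $T$ yields an execution of the old one, with the same cost, on a tree $T'\in\mathcal W(H',P')$ satisfying

$$\omega(T')\le\omega(T)+\frac1{2EP}.$$

□

*Proof:* **Choice of levels.** In the first round of the old strategy, a node knows only its level $j$, so its report is some vector $\alpha(j)$. Split $\{1,\ldots,H'\}$ into consecutive blocks $B_1,\ldots,B_H$ of length $K=q\delta^{-H}$. Each block $B_l$ contains a level $j_l$ such that, componentwise,

$$\alpha(j_l)\le\delta^H\sum_{j\in B_l}\alpha(j). \tag{14}$$

To see this, divide each component of $\alpha$ by its sum over the block, discarding components whose sum is zero, and add the resulting quotients. The average of this quantity over the block is at most $q/K=\delta^H$. Choose a level at which it does not exceed its average. Put $j_0=0$.

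**Construction of $T'$.** Replace each node $v$ of level $l$ by a path $\Gamma_v$ with one node at each level from $j_{l-1}+1$ to $H'$. The node at level $j_l$ is the *head* of $\Gamma_v$, and the nodes below it on this path form the *tail*. Give $p\in\Gamma_v$ the mass $\theta_p\mu_v$, where $\theta_p=1$ for the head and $\theta_p=\delta^l$ otherwise. If $w$ is a child of $v$, make the first node of $\Gamma_w$ a child of the head of $\Gamma_v$.

Each level of $T'$ has at most $HP\le P'$ nodes, and all masses are powers of two in $[1/P',1]$. Thus $T'\in\mathcal W(H',P')$.

An antichain of $T'$ meets each path at most once. Its tail nodes have total mass at most $P\sum_{l\ge1}\delta^l\le2P\delta=1/(2EP)$. Its other nodes belong to paths indexed by an antichain of $T$, so their total mass is at most $\omega(T)$. This proves the bound on the width.

**Sums in $T'$.** Given reports $a_p$ in $T'$, define the reports $a_v=\sum_{p\in\Gamma_v}\theta_pa_p$ in $T$. For $p\in\Gamma_v$, the sums in (10) for the two trees are related by

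$$\sigma_p=\frac1{\theta_p}\Big(\sum_{p'\in\Gamma_v,\ p'\prec p}\theta_{p'}a_{p'}+\chi_p\,\sigma_v\Big), \tag{15}$$

where $\chi_p=0$ if $p$ is in the tail and $\chi_p=1$ otherwise.

**The first round can be made uninformative.** Let $v$ have level $l$, and put $W=\sum_{j>j_l}\alpha(j)$. Let $w\prec v$ have level $l'$. Both $\Gamma_w$ and $B_{l'}$ involve only levels greater than $j_l$. In the first round, (14) therefore gives

$$a_w\le\delta^{l'}W+\alpha(j_{l'})\le2\delta^{l'}W.$$

There are at most $P$ such nodes on each level, and all masses lie in $[1/P,1]$. Hence

$$\sigma_v\le2P^2\sum_{l'>l}\delta^{l'}W\le4P^2\delta^{l+1}W=\frac{\delta^lW}{E}.$$

When $\chi_p=1$, the sum over $p'$ in (15) contains the whole tail of $\Gamma_v$, which contributes $\delta^lW$. Consequently, replacing $\sigma_v$ by zero in (15) gives a reading allowed by (10), for every $p$. This reading depends only on $l$ and the level of $p$. It can thus be computed without any communication in $T$.

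**Simulation of the remaining rounds.** In round $t$ of the new strategy, node $v$ computes the reports of the nodes of $\Gamma_v$ for round $t+1$ of the old strategy, and it reports $a_v$. On receiving $\hat\sigma_v$, it assigns to each $p\in\Gamma_v$ the reading obtained from (15) by replacing $\sigma_v$ with $\hat\sigma_v$. All terms are nonnegative, so these readings satisfy (10).

The coefficients $\theta_p$ and $\chi_p$ depend only on levels. Every ancestor of $p\in\Gamma_v$ lies in $\Gamma_v$ or in the path of an ancestor of $v$. By induction on $t$, the view of $v$ therefore determines the views of all nodes in these paths, and the new strategy is well defined.

Finally, let $v$ output $\phi_v=\sum_{p\in\Gamma_v}\theta_p\phi_p$. The two executions have the same cost. The head of $\Gamma_v$ has mass $\mu_v$, and its subtree is contained in the union of the paths $\Gamma_w$ with $w\preceq v$. Thus (11) at that head implies (11) at $v$. ■

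*Completion of the proof.* Put

$$k=r-1,\qquad\beta=3\log_2(32q/\varepsilon),\qquad y=\frac{\lg^{(k)}D}{\beta}.$$

The right side of (8) is $y/2$. If $y\le2$, an instance with one PEV and one overloaded feeder proves the claim, since every safe output has ratio at least one. Assume that $y>2$. Let $H_0=\lfloor y\rfloor$ and $P_0=1$, and obtain $(H_{t+1},P_{t+1})$ from $(H_t,P_t)$ by (13).

We first check that

$$H_k\le D,\qquad (E^2P_k^3)^{H_k}\le2^D. \tag{16}$$

For $k=0$, this follows from $\beta H_0\le D$ and $E^2\le2^\beta$. For $k\ge1$, put $M_t=\max\{H_t,P_t\}$. Then

$$M_1=qH_0(4E)^{H_0}\le(32q/\varepsilon)^{H_0},\qquad\text{so}\qquad M_1^3\le2^{\beta H_0}\le\lg^{(k-1)}D.$$

The last step uses $\lg^{(k)}D>1$, which means that none of the $k$ logarithms is truncated. For $t\ge1$, we have $M_t\ge\max\{q,4E\}\ge16$ and $4EP_t^2\le M_t^3$. Hence

$$M_{t+1}\le M_t^{3M_t+2}\le2^{M_t^2},\qquad\text{so}\qquad M_{t+1}^3\le2^{M_t^3}.$$

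By induction, $M_t^3\le\lg^{(k-t)}D$ for $1\le t\le k$. Thus $H_k\le M_k^3\le D$ and $(E^2P_k^3)^{H_k}\le M_k^{5M_k}\le2^{M_k^3}\le2^D$. This proves (16).

By Lemma 1 and (16), the protocol induces a valid $k$-round strategy on $\mathcal W(H_k,P_k)$. Applying Lemma 2 a total of $k$ times gives a valid zero-round strategy on $\mathcal W(H_0,1)$. This class consists of paths with unit masses, and the output of a node depends only on its level.

Applying (11) to the last node of the path of length $l$ shows that the output at level $l$ is at least one, for every $l\le H_0$. The path of length $H_0$ therefore has cost at least $H_0$ and width one.

Lift this execution through the $k$ applications of Lemma 2. The cost is unchanged. Since $P_t\ge2^t$, the width of the final tree is at most

$$1+\sum_{t\ge0}\frac1{2EP_t}\le1+\frac1E .$$

Lemma 1 now gives a run of the protocol with

$$\frac{|f|}{F^*}\ge\frac{1-E^{-2}}{1+1/E}\,H_0\ge\frac34\lfloor y\rfloor\ge\frac y2 .$$

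By (16), its instance has depth at most $D$ and at most $2^D$ PEVs. ■

### E. Proof of Corollary 1

The first claim follows from (6) and (8), because the factor multiplying $F^*$ in (6) is at most $8\lg^{(r-1)}D$.

By (7), the ratio $C$ is guaranteed after $\log^*D+\lceil3(1+\varepsilon)/(C-1-\varepsilon)\rceil$ rounds. Conversely, if $r$ rounds guarantee the ratio $C$, then (8) gives $\lg^{(r-1)}D\le Y$ with $Y=6C\log_2(32q/\varepsilon)$. Therefore, $r\ge\log^*D+1-\log^*Y$. ■
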